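# GLOBAL OPTIMIZATION OF MINIMAX CONCAVE PENALIZED GENERALIZED LINEAR MODELS BELOW THE ORACLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time schemes for globally optimizing generalized linear models with the minimax concave penalty (MCP) rely on a penalty large enough for the global solution to be the oracle solution. This paper asks what happens when the penalty is smaller. For correlated Gaussian designs, we determine the limiting optimal value at every penalty level of order $\ln(p/n)/n$, and we give a polynomial-time scheme whose approximation ratio tends to one. Below a sharp level, every global solution contains order $n/\ln(p/n)$ spurious variables, so tractability does not depend on the oracle property. For logistic regression we find a second sharp level, strictly smaller whenever there is a signal, below which no bounded global solution exists. For independent features in an ultra-high-dimensional range, we prove that below this level the infimum is not attained at all.

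**Keywords.** Approximation scheme; Existence of global solutions; Generalized linear model; Minimax concave penalty; Phase transition.

## 1. Introduction

This paper studies the global minimum of a folded concave penalized generalized linear model (GLM) whose dimension $p$ far exceeds the sample size $n$. Global solutions of such formulations have good statistical properties [21], but in the worst case they are NP-hard even to approximate [7]. We show that, for random designs, they can be approximated efficiently in a regime where they have lost those statistical properties.

Let $X$ be an $n\times p$ design matrix with rows $x_i$ and columns $X_j$, and let $y$ be the response vector. For a cumulant function $\psi$ with convex conjugate $\psi^*$, put $\ell(y,u)=\psi(u)-yu+\psi^*(y)\ge0$. The last term only fixes the origin of the objective. We consider

$$\inf_\beta\Big[\mathcal Q(\beta):=\frac1n\sum_{i=1}^n\ell(y_i,x_i^\top\beta)+\sum_{j=1}^pP_\lambda(|\beta_j|)\Big],\tag{1.1}$$

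where $P_\lambda(t)=\int_0^t(\lambda-v/a)_+\,dv$ is the MCP [20]. The penalty level is measured by the constant $c>0$ in

$$nP_\lambda(a\lambda)=c\,h,\qquad h:=\ln(p/n).$$

Fan, Xue and Zou [8] showed that local linear approximation finds the oracle solution, which is the fit restricted to the true support. Hernandez, Lee, Tong and Liu [11] proved that efficiently computable stationary points are globally optimal, by identifying both them and the global solution with the oracle solution. This requires a lower bound on $P_\lambda(a\lambda)$. Some such bound is unavoidable: Birgé and Massart [3] showed that Gaussian model selection overfits below a minimal penalty. Risk bounds for GLMs with sufficiently large penalties are given in [1]. Fan and Zhou [9] described the best spurious fit of a GLM with $k$ variables when $k\ln p$ is much smaller than $n$.

Our question is whether global optimization remains tractable when the penalty condition of [11] fails, and whether there is then a global solution to find. The second part is prompted by the experiments in [11], which test the global optimality of logistic fits. The MCP is bounded and the logistic loss is not coercive, so the object being tested need not exist. We show that the optimal value can be approached in polynomial time for every $c$, and that existence has a threshold of its own.

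Two lines of work are especially close. First, greedy sparse regression codes attain the Gaussian rate-distortion function [18]. This is essentially the case of Theorem 3.1 with quadratic loss, independent features and no signal. Second, Candès and Sur [4] located the existence threshold of the unpenalized logistic estimator for $p\asymp n$, and Xu, Ohzeki and Kabashima [19] studied separation with variable selection by the replica method. Those works ask whether a separating hyperplane exists. Here one always does, and the issue is whether it beats every finite fit once the penalty is paid.

Section 2 gives the assumptions, Section 3 the results, and Section 4 some concluding remarks. The proofs are in the appendix.

We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|$ for the Euclidean or operator norm, $\|\beta\|_\Sigma^2=\beta^\top\Sigma\beta$, and $u_-=\max(-u,0)$. The vector $\beta_T$ agrees with $\beta$ on $T$ and vanishes elsewhere. The letter $G$ denotes an independent standard Gaussian variable or vector, and $\Phi$ is the normal distribution function. "With high probability" (w.h.p.) means with probability tending to one. Constants $C$ may depend on all fixed parameters.

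## 2. Setups, Preliminaries, and Assumptions

### 2.1. Setups and assumptions

We let $n\to\infty$ with $\psi,a,c,\gamma,\kappa$ fixed.

**(A1)** The pairs $(x_i,y_i)$ are i.i.d. and $x_i\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$. The true parameter is $\gamma\bar\beta$, with $\gamma\ge0$ and $\|\bar\beta\|_\Sigma=1$. Put $\eta_i=x_i^\top\bar\beta$. Given $x_i$, the response has density $\exp(y\gamma\eta_i-\psi(\gamma\eta_i))$ with respect to the base measure of the exponential family.

**(A2)** Either $0<b_l\le\psi''\le b_u$ on $\mathbb R$, or the model is logistic, with $\psi(u)=\ln(1+e^u)$ and $b_u=1/4$. In both cases $ab_u<1$.

**(A3)** The support $S$ of $\bar\beta$ has size $s$ with $s\ln p=o(n)$, and $h/\ln\ln n\to\infty$.

**Remark 2.1.** The condition $ab_u<1$ is the concavity condition of [11] for normalized columns. For logistic regression it reads $a<4$. The autoregressive design used in [11] satisfies (A1). No minimal signal strength is assumed.

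### 2.2. Preliminaries on the smoothed loss

For $t\ge0$, define

$$\phi_t(y,u)=-\ln\mathbb E_G\,e^{-\ell(y,u+\sqrt tG)/c},\qquad F_t(u)=\sum_{i=1}^n\phi_t(y_i,u_i).$$

With $(y,\eta)$ distributed as $(y_1,\eta_1)$, let

$$\mathcal J_c(\alpha,\omega)=\mathbb E\,\phi_{\omega^2}(y,\alpha\eta),\qquad \mathcal V(c)=c\inf_{\alpha\in\mathbb R,\ \omega\ge0}\mathcal J_c(\alpha,\omega),\qquad\mathcal H=\mathbb E\,\ell(y,\gamma\eta).$$

Here $\alpha$ is the component of a fit along the signal, and $\omega$ is the size of the orthogonal component. In the logistic case, put $\tilde y=2y-1$ and $V=\tilde y\eta$, and define

$$\mathcal R=\min_{b\in\mathbb R}\mathbb E[-\ln\Phi(bV)],\qquad c^*=\sup\{c>0:\mathcal V(c)=c\mathcal R\}.$$

Thus $\mathcal R\le\ln2$ is the best probit risk. We denote a minimizing $b$ by $b^*$.

**Remark 2.2.** The function $\phi_t$ is the local entropy smoothing of the loss [5], and $-\nabla F_t$ is the Föllmer drift [12]. Following a diffusion by choosing increments from a Gaussian codebook is also used in image compression [15].

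## 3. Main Results

Let $\mathcal G$ be the set of multiples of $n^{-10}$ in $[-n,n]$, and let $h_0=h-2\ln h-2\ln\ln n$.

---

**Smoothed forward selection**

**Step 1.** Minimize $\frac1{2n}\|y-X\beta\|^2+\lambda_0\|\beta\|_1$, where $\lambda_0$ is a sufficiently large constant times $\sqrt{\ln p/n}$. Set the entries of magnitude below $\lambda_0$ to zero, and call the result $\beta^0$.

**Step 2.** Choose $b,t\in\mathcal G$ with $t\ge0$ to minimize $F_t(bX\beta^0)$. Set $\beta=b\beta^0$.

**Step 3.** While some $j\le p$ and $d\in\mathcal G\cap(0,t]$ satisfy
$$F_{t-d}(X\beta+\sqrt dX_j)\le F_t(X\beta)-(h_0-1),$$
add $\sqrt d$ to $\beta_j$ and subtract $d$ from $t$.

**Step 4.** Choose $j$ to minimize $F_0(X\beta+\sqrt tX_j)$, add $\sqrt t$ to $\beta_j$, and return the result $\beta^{out}$.

---

**Theorem 3.1.** *Suppose that (A1)–(A3) hold. For every $c>0$, in probability,*

$$\inf\mathcal Q\to\mathcal V(c)>0\qquad\text{and}\qquad\frac{\mathcal Q(\beta^{out})}{\inf\mathcal Q}\to1.$$

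*W.h.p., Step 3 makes at most $n$ updates.*

**Remark 3.1.** The scheme needs one Lasso solution and polynomially many evaluations of the one-dimensional integral $\phi_t$. We have not optimized the degree of the polynomial.

**Corollary 3.1.** *Under (A1)–(A3), the function $\mathcal V$ is concave, equals $\mathcal H$ for $c\ge1$, and is smaller than $\mathcal H$ for $c<1$. W.h.p., every global solution $\hat\beta$ satisfies*

$$\mathcal V'(c+)-o(1)\le h\|\hat\beta\|_0/n\le\mathcal V'(c-)+o(1).$$

*If $c<1$, then $\mathcal V'(c+)>0$, and w.h.p. every vector supported on $S$ is suboptimal by a positive constant.*

**Remark 3.2.** For linear regression with unit noise, $\mathcal V(c)=\frac c2(1+\ln\frac1c)$ when $c\le1$. The global solution then has $(\frac12\ln\frac1c+o(1))\,n/h$ variables.

We now turn to existence.

**Theorem 3.2.** *Suppose that (A1)–(A3) hold for the logistic model. If $\gamma=0$, then $c^*=1$. If $\gamma>0$, then $0<c^*<\mathcal H/\mathcal R<1$. Moreover:*

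(a) *If $c>c^*$, then w.h.p. (1.1) has a global solution, and all global solutions have norm at most a constant.*

(b) *If $c<c^*$, then for every $\varepsilon>0$, w.h.p. any global solution has norm above $1/\varepsilon$ and average loss below $\varepsilon$.*

**Remark 3.3.** A nonzero signal thus gives three phases. For $c>1$, the global solution has $o(n/h)$ variables. For $c^*<c<1$, it is bounded and has order $n/h$ variables. For $c<c^*$, no bounded global solution exists. Comparing separating hyperplanes only with the oracle solution would predict the threshold $\mathcal H/\mathcal R$, which is too large.

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose also that $\Sigma=I$, $s\le\sqrt n$, and $(\ln n)^{12}\le\ln p\le n^{o(1)}$. If $c<c^*$, then w.h.p. (1.1) has no global solution.*

**Remark 3.4.** Theorem 3.3 does not follow from the limiting value, because a finite fit could beat every separating hyperplane by $o(1)$. The proof starts from a hypothetical minimizer and deletes a random part of its support. It then reselects that part to separate the data at a strictly smaller cost.

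## 4. Conclusions

For Gaussian designs, approximate global optimization of MCP-penalized GLMs remains tractable after the oracle property fails, and the optimal value is given by a two-parameter formula. For logistic regression, the same formula locates the disappearance of bounded global solutions. Outside the range of Theorem 3.3, in particular for polynomial $p$, we have not excluded minimizers of diverging norm below $c^*$. The case $ab_u\ge1$ also remains open.

## Appendix A

Section A.1 derives the main results from the lemmas of Sections A.2 and A.3. Throughout,

$$\mathcal E_c(\beta)=\frac1c\sum_i\ell(y_i,x_i^\top\beta)+h\|\beta\|_0,\qquad B=\min(h,n^{1/20}),\qquad\delta=\frac{\ln B}B.$$

By Lemma A.6, w.h.p. $\inf\mathcal Q=\frac cn\inf\mathcal E_c$, and the two functions have the same minimizers.

### A.1. Proof of main results

*Proof of Theorem 3.1.* We first show that, w.h.p.,

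$$\mathcal E_c(\beta)\ge n(\mathcal V(c)/c-C\delta)\quad\text{for all }\beta.\tag{A.1}$$

We may assume $\mathcal E_c(\beta)\le C_0n$ for a large constant $C_0$, so that $\|\beta\|_0\le C_0n/h$. If $\|\beta\|_\Sigma\le B$, then Lemma A.3 with $f_1$ gives (A.1). In the strongly convex case this is the only possibility. Indeed, the bound on the loss gives $\|X\beta\|\le C\sqrt n$, and hence $\|\beta\|_\Sigma\le C$ by Lemma A.5.

In the logistic case with $\|\beta\|_\Sigma>B$, use $\ell(y,u)\ge(\tilde yu)_-$ and apply Lemma A.3, with $f_2$ and $\theta=0$, to $B\beta/\|\beta\|_\Sigma$. Lemma A.7 gives $\mathcal E_c(\beta)\ge n(\mathcal R-C\delta)$. It also gives $\mathcal V(c)/c\le\mathcal R$, which proves (A.1). Using Lemma A.7 for $\|\beta\|_\Sigma\le B$ as well, we obtain, for the logistic model,

$$\mathcal E_c(\beta)\ge n\big(\mathcal R-C/\|\beta\|_\Sigma-C\delta\big).\tag{A.2}$$

For the upper bound, let $\beta^{lin}=\gamma\,\mathbb E[\psi''(\gamma\eta)]\,\bar\beta$. The residuals $w_i=y_i-x_i^\top\beta^{lin}$ are subgaussian, and Gaussian integration by parts gives $\mathbb E[w_ix_i]=0$. By Bernstein's inequality, $\|X^\top w\|_\infty/n\le\lambda_0/2$ w.h.p. Fact (F4) of Section A.3 then shows that, after thresholding, $\|\beta^0\|_0\le Cs$ and $\|\beta^0-\beta^{lin}\|=o(1)$. Lemma A.5 gives $\|X(\beta^0-\beta^{lin})\|=o(\sqrt n)$.

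Fix $(\alpha,\omega)$. If $\gamma=0$, it suffices to take $\alpha=0$, since $\mathcal J_c$ is then convex and even in $\alpha$. In either case some $b\in\mathcal G$ satisfies $\|bX\beta^0-\alpha X\bar\beta\|=o(\sqrt n)$. By the law of large numbers and (A.10), the minimum in Step 2 is at most $n(\mathcal J_c(\alpha,\omega)+o(1))$. Since $h_0/h\to1$ and $hs=o(n)$, Lemma A.2 gives the same bound for $\mathcal E_c(\beta^{out})$.

Taking $(\alpha,\omega)$ nearly optimal and using $\mathcal Q\le\frac cn\mathcal E_c$ shows that both $\inf\mathcal Q$ and $\mathcal Q(\beta^{out})$ tend to $\mathcal V(c)$. Positivity is shown in the first paragraph of the next proof. □

*Proof of Corollary 3.1.* The choice $(\alpha,\omega)=(\gamma,0)$ gives $\mathcal V\le\mathcal H$. The difference $\mathcal J_1(\alpha,\omega)-\mathcal H$ is the expected relative entropy of the true conditional law of $y$ with respect to a mixture of model laws. Hence $\mathcal V(1)=\mathcal H>0$. By Jensen's inequality, $c\mathcal J_c$ is nondecreasing in $c$, so $\mathcal V=\mathcal H$ on $[1,\infty)$. Since $\ell\ge0$, the function $\mathcal J_c$ is nonincreasing in $c$, so $\mathcal V(c)\ge c\mathcal H>0$ for $c<1$.

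For $c<1$, we have

$$\partial_t\,\mathbb E\phi_t(y,\gamma\eta)\big|_{t=0}=\tfrac12\mathbb E\big[\ell''/c-(\ell')^2/c^2\big]=\frac{c-1}{2c^2}\,\mathbb E\psi''(\gamma\eta)<0,$$

and therefore $\mathcal V(c)<\mathcal H$.

The function $\frac cn\inf\mathcal E_c$ is concave in $c$, and $h\|\hat\beta\|_0/n$ is a supergradient at $c$. Passing to the limit gives concavity and the bounds on $\|\hat\beta\|_0$. For $c<1$, concavity gives $\mathcal V'(c+)\ge(\mathcal H-\mathcal V(c))/(1-c)>0$. Finally, (A.1) at $c=1$ shows that every vector supported on $S$ has average loss at least $\mathcal H-o(1)$. □

*Proof of Theorem 3.2.* The ratio $\mathcal V(c)/c$ is nonincreasing and at most $\mathcal R$. It therefore equals $\mathcal R$ for $c<c^*$ and is smaller for $c>c^*$.

For $c<1$, the variable $\xi_c$ defined before Lemma A.7 has positive mean. Thus, outside a compact set,

$$\mathcal J_c(\alpha,\omega)\ge\mathcal R+\frac1{C(1+|\alpha|+\omega)}.\tag{A.3}$$

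By monotonicity, the compact set for $c=1/2$ works for all smaller $c$. On that set, $\mathcal J_c\to\infty$ uniformly as $c\to0$. Hence $c^*>0$.

Since $\mathcal V\le\mathcal H$, we have $c^*\le\mathcal H/\mathcal R$. If $\gamma=0$, then $\mathcal V(1)=\mathcal H=\mathcal R=\ln2$, so $c^*=1$. If $\gamma>0$, then $\mathcal R-\mathcal H$ is a relative entropy between distinct logistic and probit laws, so $\mathcal H/\mathcal R<1$. By continuity and Corollary 3.1, $c^*\mathcal R=\mathcal V(c^*)<\mathcal H$.

(a) Here $\mathcal V(c)/c<\mathcal R$. By Theorem 3.1 and (A.2), all sufficiently near minimizers of $\mathcal E_c$ lie in a ball of constant radius. The minimum is attained because $\mathcal E_c$ is lower semicontinuous.

(b) Fix $c'\in(c,c^*)$. We have $\mathcal J_c>\mathcal J_{c'}\ge\mathcal R$ pointwise, so by continuity (A.3) holds everywhere, with a larger $C$. Choose $\varepsilon_n\to0$ with $\varepsilon_n\ge\delta$ such that $\inf\mathcal E_c\le n(\mathcal R+\varepsilon_n)$ w.h.p. Let a global solution have total loss $L$, support size $k$ and $\Sigma$-norm $R$. By (A.1) at $c'$,

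$$n(\mathcal R-C\delta)\le L/c'+hk\le L/c+hk\le n(\mathcal R+\varepsilon_n).$$

If $R\le B$, then Lemma A.3 and (A.3) give $1/(1+R)\le C\varepsilon_n$. If $R>B$, then $1/R\le\delta$. Consequently,

$$L\le Cn\varepsilon_n,\qquad hk=n(\mathcal R+O(\varepsilon_n)),\qquad1/R\le C\varepsilon_n.\tag{A.4}$$

This proves (b). □

*Proof of Theorem 3.3.* Put $\Lambda=\ln n$. Now $B=h$, $\delta=n^{-o(1)}$ and $h\ge\Lambda^{12}/2$. Let $Z=\operatorname{diag}(\tilde y)X$, with rows $z_i$, and write $\ell(u)=\ln(1+e^{-u})$. The columns of $Z$ outside $S$ are independent standard Gaussian vectors, independent of $(y,X_S)$.

Suppose that a global solution $\hat\beta$ exists. Let $T$ be its support, and put
$$k=|T|,\qquad R=\|\hat\beta\|,\qquad u=Z\hat\beta,\qquad L=\sum_i\ell(u_i).$$
Each of Steps 1–3 discards an event of probability $o(1)$.

*Step 1: size and mean margin.* Apply Lemma A.2 starting from $b^*\omega\bar\beta$ and $t=\omega^2$, where $\omega=\lceil h\rceil$. By Lemma A.7 and Chebyshev's inequality, the initial value of $F_t$ is at most $n(\mathcal R+C/h)$. Hence

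$$L/c+hk\le n(\mathcal R+C\delta),\tag{A.5}$$

and (A.4) holds with $\varepsilon_n=C\delta$. In particular, $k\asymp n/h$ and $R\ge h/\Lambda$.

Next apply Lemma A.3 to $B\hat\beta/R$, with $f_2$ and a small fixed $\theta>0$. By Lemma A.7, the right side exceeds $\mathcal R$ by a positive constant. On the left side, the hinge term is at most $BL/(cnR)=o(1)$, and $hk/n\to\mathcal R$. Therefore $\mathbf 1^\top Z\hat\beta^\perp\ge nR/C$. The projection of $Z_S^\top\mathbf 1$ orthogonally to $\bar\beta$ has law $N(0,nI_{s-1})$, and hence norm $o(n)$. So, for a constant $c_1>0$,

$$\mathbf 1^\top Z\hat\beta_{S^c}\ge c_1nR.\tag{A.6}$$

*Step 2: $(u_i)_-\le R\Lambda$ for all $i$.* If $R>n$, this follows from $(u_i)_-\le L\le n$. Otherwise, for each $i$ and each power of two $\bar R\in[1,2n]$, let $\beta^{i,\bar R}$ minimize, over the ball of radius $\bar R$, the objective $\mathcal E_c$ with observation $i$ removed. This vector is independent of $x_i$. Thus, w.h.p., $|z_i^\top\beta^{i,\bar R}|\le2\bar R\sqrt\Lambda$ for all $i$ and $\bar R$.

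Choose $\bar R\in[R,2R)$. Comparing the two minimizers in both objectives gives $\ell(u_i)\le\ell(z_i^\top\beta^{i,\bar R})$. Hence $u_i\ge-4R\sqrt\Lambda$.

*Step 3: $L>n^{1/10}$.* Suppose otherwise, and put $r_i=1/(1+e^{u_i})\le\ell(u_i)$. Stationarity gives $Z_T^\top r=0$. Some $u_i$ is nonpositive, since otherwise $2\hat\beta$ would be better. So $\max_ir_i\ge1/2$.

Round $r$ down to multiples of $n^{-7/10}$, obtaining $\bar r$. Then $\|\bar r\|\ge1/3$ and $\|r-\bar r\|^2\le n^{-3/5}$. The support $I$ of $\bar r$ has size at most $n^{4/5}$, and there are at most $(n+1)^{n^{4/5}}$ possible vectors $\bar r$. Lemma A.5 gives $\|Z_T^\top\bar r\|^2\le Cn^{2/5}$. Since $k=n^{1-o(1)}$, at least $k/2$ indices $j\in T\setminus S$ satisfy $|Z_j^\top\bar r|\le n^{-1/4}$.

For fixed $(T,\bar r)$, this last event has probability at most $2^k(3n^{-1/4})^{k/2}$. It depends only on the observations in $I$, so it is independent of the event in (A.11). A union bound over $(k,T,\bar r)$ therefore allows the choice
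$$x=hk-k\Lambda/8+Cn\delta$$
in (A.11), with $\theta=0$. The omitted terms satisfy $f\ge0$ and $\sum_{i\in I}\varphi_i\le n^{4/5+o(1)}=o(n\delta)$. The proof of (A.1) with this value of $x$ gives

$$L/c+hk\ge n\mathcal R+k\Lambda/8-Cn\delta.$$

This contradicts (A.5), because $n\delta\asymp k\ln h=o(k\Lambda)$.

*Step 4: two properties of a random block.* For each power of two $\rho\in[n^{-9/10},1]$, draw a set $N=N_\rho\subset S^c$ by including each index with probability $\rho$, independently of everything else. For $0\le j\le n$, define

$$A_j=\{v\in\mathbb R^n:\ Z\beta+v>0\text{ for some }\beta\text{ with }\beta_N=0,\ \|\beta\|_0\le j\},$$

and let $\pi_j>0$ be its standard Gaussian measure. Given $N$, the set $A_j$ is independent of the columns of $Z$ in $N$.

Since $c<1$, we may fix $\mu>0$ with $e^\mu<1/c$. Let $\zeta=t(\xi-\mu\mathbf 1)+\mathbf 1/n$, where $t$ is uniform on $[0,1]$ and $\xi$ is an independent vector of i.i.d. standard logistic variables. Put

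$$\Psi_j(v)=\mathbb E_\zeta\big[\mathbb 1\{v+\zeta\in A_j\}\,e^{-\zeta^\top v-\|\zeta\|^2/2}\big].$$

A Gaussian shift gives $\mathbb E_G\Psi_j(G)=\pi_j$. Let $\epsilon=\Lambda^{-5}$. W.h.p., the following hold for all $\rho$ and $j$.

**(P1)** For every nonempty $U\subset N$ with $|U|\le n$, and every $w$ in a fixed $n^{-3}$-net of the unit sphere of $\mathbb R^U$,
$$\ln\Psi_j(Zw)\le\ln\pi_j+|U|(h+C\Lambda).$$

**(P2)** If $m_j:=1+\lfloor\ln(1/\pi_j)/((1-3\epsilon)h)\rfloor\le n$, then some $\beta$ with $\|\beta\|_0\le j+m_j$ satisfies $Z\beta>0$.

Property (P1) follows from Markov's inequality, as there are at most $(3n^3p)^q$ pairs $(U,w)$ with $|U|=q$. For (P2), w.h.p. $N$ contains $n$ disjoint groups of $M\ge p/n^2$ columns. Lemma A.4 then bounds each failure probability by $(n/\epsilon)e^{-\epsilon^2h}\le(n/\epsilon)e^{-\Lambda^2/2}$.

*Step 5: a representative block.* Put $D=L+n/R$, so that $n^{1/10}\le D\le Cn\delta$. Choose $\rho$ with $\Lambda^4D\le\rho n<2\Lambda^4D$. Then $\rho R^2\ge\Lambda^4R\ge\Lambda^3h$.

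Let $\bar u_i=\min(u_i,2\Lambda)$ and $E=\{\xi_i>\mu-\bar u_i\text{ for all }i\}$, and put $\nu=\mathbb E_\xi[\xi\mid E]$. The inequality $\ell(v-\mu)\le e^\mu\ell(v)$ and integration of the logistic tail give

$$\mathbb P_\xi(E)\ge e^{-e^\mu(L+1)},\qquad0\le\nu_i\le C\Lambda\ell(\bar u_i),\qquad\mathbb E_\xi[\xi_i^2\mid E]\le C(1+(u_i)_-^2).\tag{A.7}$$

Together with Step 2, these yield $\|\nu\|_1\le C\Lambda L$ and $\|\nu\|^2\le C\Lambda^2RL$. Splitting at $u_i=2\Lambda$ and using $\|u\|_1\le CnR$ gives $\nu^\top u\le C\Lambda^2L+R$.

W.h.p., every submatrix of $Z_S$ with $s$ rows has norm at most $C\sqrt{s\Lambda}$. Sorting $\nu$ and splitting it into groups of $s$ entries therefore gives
$$\|Z_S^\top\nu\|\le C\sqrt{s\Lambda}\,\big(\|\nu\|+\|\nu\|_1/\sqrt s\big)\le C\Lambda^{3/2}\big(\sqrt{sRL}+L\big)=o(DR).$$
The last equality uses $\sqrt{sRL}\le RD\sqrt{s/n}$. Hence $\nu^\top Z\hat\beta_{S^c}\le o(DR^2)$.

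W.h.p. we also have $|\mathbf 1^\top Z_j|\le C\sqrt{nh}$ and $|Z_{ij}|\le C\sqrt h$ for all $i$ and all $j\notin S$. Fix data with all the preceding properties, and put $U=T\cap N_\rho$ and $\sigma=\|\hat\beta_U\|$. Over the choice of $N_\rho$, the variances of $\mathbf 1^\top Z\hat\beta_U$ and $\nu^\top Z\hat\beta_U$ are respectively at most
$$C\rho R^2nh=o\big((\rho nR)^2\big)\qquad\text{and}\qquad C\rho R^2h\Lambda^2L^2=o\big((\rho DR^2)^2\big).$$
By (A.6) and the inequalities of Markov and Chebyshev, with probability at least $1/2$,

$$|U|\le8\rho k,\quad\sigma^2\le8\rho R^2,\quad\mathbf 1^\top Z\hat\beta_U\ge\tfrac12c_1\rho nR,\quad\nu^\top Z\hat\beta_U\le o(\rho DR^2).\tag{A.8}$$

Since $\mathbf 1^\top Z\hat\beta_U\le C\sigma\sqrt{|U|nh}$, these bounds also imply $\sigma^2\ge\rho R^2/C$.

*Step 6: contradiction.* Assume (A.8), (P1) and (P2), and set $j=k-|U|$. Let $w$ be a net point nearest to $\hat\beta_U/\sigma$, so that $\|Zw-Z\hat\beta_U/\sigma\|\le Cn^{-5/2}$.

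On the event $E'=E\cap\{0\le t-1/\sigma\le n^{-3}\}$, we have $\zeta_i\ge-u_i/\sigma+1/(2n)$ for all $i$. It follows that
$$Z(\hat\beta-\hat\beta_U)/\sigma+Zw+\zeta>0,$$
so $Zw+\zeta\in A_j$. Jensen's inequality conditional on $E'$, together with (A.7) and $\sum_i(u_i)_-^2\le\min(R\Lambda L,L^2)$, gives

$$\begin{aligned}\ln\Psi_j(Zw)&\ge-e^\mu L+\frac{(\mu\mathbf 1-\nu)^\top Z\hat\beta_U}{\sigma^2}-\frac{C(n+R\Lambda L)}{\sigma^2}-C\Lambda\\&\ge-e^\mu L+\frac{c_1\mu n}{16R}-o(D).\end{aligned}\tag{A.9}$$

The term $C\Lambda$ absorbs the probability of the condition on $t$ and the rounding errors.

We have $|U|h\le C\Lambda^4D$, so $\epsilon|U|h$, $|U|\Lambda$ and $h$ are all $o(D)$. Thus (P1) and (A.9) give $m_j\le n$ and
$$h(m_j-|U|)\le e^\mu L-\frac{c_1\mu n}{16R}+o\Big(L+\frac nR\Big)<\frac Lc.$$
Scaling the separating vector from (P2) to infinity yields
$$\inf\mathcal E_c\le h(j+m_j)<hk+L/c=\mathcal E_c(\hat\beta),$$
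which is impossible.

Therefore, if a global solution exists and the data lie outside an event of probability $o(1)$, then (P1) or (P2) fails with conditional probability at least $1/2$. Since (P1) and (P2) hold w.h.p., a global solution exists with probability $o(1)$. □

### A.2. Central lemmas and their proofs

The function $\phi_t$ is convex in $u$ by (F1). It also satisfies

$$0\le\phi_t\le C(1+y^2+u^2+t),\qquad(\partial_u\phi_t)^2\le C\phi_t,\qquad|\partial_t\phi_t|\le C(1+\phi_t).\tag{A.10}$$

The first bound follows from Jensen's inequality. For the others, let $\langle\cdot\rangle$ denote expectation over $G$ under the weight $e^{-\ell/c}$, normalized to be a probability. Then
$$\partial_u\phi_t=\langle\ell'\rangle/c,\qquad\partial_t\phi_t=\tfrac12\langle\ell''/c-(\ell')^2/c^2\rangle,$$
while $(\ell')^2\le2b_u\ell$ and $\langle\ell\rangle\le c\phi_t$. In the strongly convex case, $(\partial_y\ell)^2\le2\ell/b_l$ likewise gives $(\partial_y\phi_t)^2\le C\phi_t$.

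**Lemma A.1.** *Fix $y$, $u$, $t>0$ and $h_0\ge2$. Put $\Delta_d(g)=F_t(u)-F_{t-d}(u+\sqrt dg)$ and $q=e^{-h_0}/(10h_0)$. Then either $\mathbb P(\Delta_d(G)\ge h_0)\ge q$ for some $d\in(0,t]$, or $\mathbb P(\Delta_t(G)\ge-1)\ge q$.*

*Proof.* By the definition of $F_t$, we have $\mathbb Ee^{\Delta_d(G)}=1$. The function $M(d)=\mathbb E\min(e^{\Delta_d(G)},e^{h_0})$ is continuous, and $M(0)=1$. If $M(t)>1/2$, then $1/2<e^{-1}+e^{h_0}\mathbb P(\Delta_t\ge-1)$, and the second alternative holds.

Otherwise choose $d$ with $M(d)=1/2$. Since $\Delta_d$ is concave, (F1) shows that $f(x)=e^x\mathbb P(\Delta_d\ge x)$ is log-concave. It integrates to one, and its tail $\bar f(x)=\int_x^\infty f$ is also log-concave. We have $\bar f(h_0)=1-M(d)=1/2$. Since $f(x)\le e^x$, we also have $\bar f(-\ln4)\ge3/4$. Comparing the left derivative of $\ln\bar f$ at $h_0$ with this secant gives
$$f(h_0)\ge\frac{\ln(3/2)}{2(h_0+\ln4)}\ge\frac1{10h_0}.\qquad\square$$

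**Lemma A.2.** *Fix $C_0$. W.h.p., from every starting pair $(\beta,t)$ with $0\le t\in\mathcal G$, $\|X\beta\|\le n^2$ and $F_t(X\beta)\le C_0n$, Step 3 makes at most $n$ updates, and*
$$\mathcal E_c(\beta^{out})\le\frac h{h_0-1}\big(F_t(X\beta)+2\big)+h(\|\beta\|_0+1).$$

*Proof.* Take $n^{-4}$-nets of $\{\|u\|\le n^3\}$ and $\{\|y\|\le n\}$. In the logistic case, replace the second net by $\{0,1\}^n$. Together with $t\in\mathcal G\cap(0,n]$, these give at most $e^{Cn\ln n}$ deterministic triples $(y,u,t)$.

For each triple, Lemma A.1 supplies a set of vectors $g$ with Gaussian measure at least $q$. By (F2), the probability that no column of $X$ lies in this set is at most
$$(1-q)^{p/\kappa}\le\exp\big(-nh(\ln n)^2/(10\kappa)\big).$$
So w.h.p. all these sets contain a column.

On $\{\|u\|\le2n^3,\ \|y\|\le n,\ t\le n\}$, the derivative bounds above show that $F_t$ is $Cn^3$-Lipschitz in $u$ and $Cn^6$-Lipschitz in $t$. In the strongly convex case it is also $Cn^3$-Lipschitz in $y$. Moreover, $\|X_j\|\le2\sqrt n$. Moving to the nets and rounding $d$ up to $\mathcal G$ therefore changes $\Delta_d(X_j)$ by $o(1)$. Hence, whenever Step 3 stops with $\|X\beta\|\le n^3$, Step 4 increases the current value of $F$ by at most 2.

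Since $F\ge0$, the number $K$ of updates is at most $C_0n/(h_0-1)\le n$. So $\|X\beta\|\le n^3$ throughout. Finally,
$$F_0(X\beta^{out})+K(h_0-1)\le F_t(X\beta)+2\quad\text{and}\quad\|\beta^{out}\|_0\le\|\beta\|_0+K+1.\qquad\square$$

Write $\beta=\alpha\bar\beta+\beta^\perp$, where $\beta^\perp$ is $\Sigma$-orthogonal to $\bar\beta$, and put $\omega=\|\beta^\perp\|_\Sigma$. Define
$$f_1(y,v,v')=\ell(y,v+v')/c,\qquad f_2(y,v,v')=(\tilde y(v+v'))_-/c+\theta\tilde yv'/B.$$
The second function is used only for the logistic model, with $\theta\in[0,1/2]$ fixed.

**Lemma A.3.** *Fix $C_0$ and $f\in\{f_1,f_2\}$. W.h.p., for every $\beta$ with $\|\beta\|_0\le C_0n/h$ and $\|\beta\|_\Sigma\le B$, there is a pair $(\alpha',\omega')$ with $\omega'\ge0$, within distance one of $(\alpha,\omega)$, such that*
$$\frac1n\sum_if(y_i,\alpha\eta_i,x_i^\top\beta^\perp)+\frac hn\|\beta\|_0\ge\mathbb E\big[-\ln\mathbb E_Ge^{-f(y,\alpha'\eta,\omega'G)}\big]-C\delta.$$

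*Proof.* For a support $T$ of size $k$, the vectors $\beta^\perp$ lie in a subspace of dimension at most $k$. Take a $B^{-3}$-net of its $\Sigma$-unit sphere. Take also a grid of mesh $B^{-3}$ for $(\alpha,\omega)$, which has $O(B^8)$ points. By Lemma A.5 and the Cauchy–Schwarz inequality, replacing $(\alpha,\beta^\perp)$ by the nearest $(\alpha',\omega'w)$ changes $\sum_if$ by at most $Cn/B$.

For a fixed net point $w$, the vector $Xw$ is standard Gaussian and independent of $(y_i,\eta_i)_{i\le n}$. Put $\varphi_i=-\ln\mathbb E_Ge^{-f(y_i,\alpha'\eta_i,\omega'G)}$. For any fixed set $I$ of rows and any $x$, Markov's inequality gives

$$\mathbb P\Big[\exists(\alpha',\omega',w):\sum_{i\notin I}f(y_i,\alpha'\eta_i,\omega'x_i^\top w)<\sum_{i\notin I}\varphi_i-x\Big]\le B^{C(k+1)}e^{-x}.\tag{A.11}$$

We have $\ln\binom pk\le hk+k\ln(en/k)\le hk+Cn\delta$. So we may take $I=\emptyset$ and $x=hk+Cn\delta$, and sum over all $T$.

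Finally, $|\varphi_i|\le CB^2(1+y_i^2+\eta_i^2)$. By Chebyshev's inequality, $n^{-1}\sum_i\varphi_i$ is within $1/B$ of its mean at all grid points, except with probability $O(B^{14}/n)=o(1)$. □

The next proof combines a fractional moment, as in [10], with planting, as in [13].

**Lemma A.4.** *Let $A\subset\mathbb R^n$ have Gaussian measure $\pi>0$, and let $0<\epsilon\le1$. Consider $m$ groups of $M$ standard Gaussian vectors, all independent. With probability at least*
$$1-\frac m\epsilon\big(\pi^{-(1+\epsilon)/m}/M\big)^\epsilon,$$
*one can choose a vector from each group so that their sum, divided by $\sqrt m$, lies in $A$.*

*Proof.* Let $W$ be the number of successful choices divided by $M^m\pi$, so that $\mathbb EW=1$. Fix one choice $(g_1,\dots,g_m)$, and let $\tilde{\mathbb E}$ denote expectation conditional on its success. For $I\subset\{1,\dots,m\}$, let $W_I$ be its probability of success given $(g_l)_{l\in I}$, divided by $\pi$.

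Group all choices by the set $I$ on which they agree with the fixed one. Symmetry, conditional Jensen and subadditivity of $v\mapsto v^\epsilon$ give
$$\mathbb EW^{1+\epsilon}=\tilde{\mathbb E}W^\epsilon\le\tilde{\mathbb E}\Big(\sum_IM^{-|I|}W_I\Big)^\epsilon\le\sum_IM^{-\epsilon|I|}\,\mathbb EW_I^{1+\epsilon}.$$
With $x=|I|/m$, (F3) gives
$$\mathbb EW_I^{1+\epsilon}\le\pi^{-(1+\epsilon)\epsilon x/(1+\epsilon x)}\le\pi^{-(1+\epsilon)\epsilon x}.$$
Hence $\mathbb EW^{1+\epsilon}\le[1+(\pi^{-(1+\epsilon)/m}/M)^\epsilon]^m$. Hölder's inequality gives $\mathbb P(W>0)\ge(\mathbb EW^{1+\epsilon})^{-1/\epsilon}$, and the claim follows. □

### A.3. Additional lemmas

We use four published facts.

**(F1)** Marginals of log-concave functions are log-concave [16].

**(F2)** If $X_1,\dots,X_p$ are jointly Gaussian, each has law $N(0,I_n)$, and their joint covariance is at most $\kappa I$, then $\mathbb E\prod_jf_j(X_j)\le\prod_j(\mathbb Ef_j(X_j)^\kappa)^{1/\kappa}$ for all measurable $f_j\ge0$ [6].

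**(F3)** For $x\in[0,1]$ and $T_xf(v)=\mathbb Ef(\sqrt x\,v+\sqrt{1-x}\,G)$, one has $\|T_xf\|_{1+\epsilon}\le\|f\|_{1+\epsilon x}$ in Gaussian space [14].

**(F4)** For the design in (A1) and (A3), the restricted eigenvalue condition holds w.h.p. with a constant bounded away from zero [17]. On that event, if $\beta'$ is $s$-sparse and $\|X^\top(y-X\beta')\|_\infty/n\le\lambda_0/2$, then the Lasso solution is within $C\sqrt s\lambda_0$ of $\beta'$ in Euclidean norm [2].

**Lemma A.5.** *Fix $C_0$. W.h.p., $\|y\|\le C\sqrt n$ and $\max_j|\|X_j\|^2/n-1|=o(1)$. Moreover, for every $T$ with $|T|\le C_0n/h$ and every $\beta\in\mathbb R^T+\mathbb R\bar\beta$,*
$$C^{-1}\sqrt n\,\|\beta\|_\Sigma\le\|X\beta\|\le C\sqrt n\,\|\beta\|_\Sigma.$$

*Proof.* The first claims follow from the law of large numbers and chi-square tail bounds. There are at most $e^{Cn}$ subspaces, each of dimension $o(n)$. Gaussian concentration of the operator norm and a union bound give the upper estimate. For the lower estimate, apply $\mathbb P(\|G\|\le\varepsilon\sqrt n)\le(C\varepsilon)^n$, with a small fixed $\varepsilon$, on an $\varepsilon/(2C)$-net of each unit sphere. Each net has $e^{o(n)}$ points, and the upper estimate extends the bound to the whole sphere. □

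**Lemma A.6.** *W.h.p., $\mathcal Q$ and $\frac cn\mathcal E_c$ have the same infimum and the same minimizers.*

*Proof.* As in [11, Lemma A.1], the inequality $b_u\|X_j\|^2/n<1/a$ makes $\mathcal Q$ strictly concave in $\beta_j$ on $[0,a\lambda]$ and on $[-a\lambda,0]$. A coordinate with $0<|\beta_j|<a\lambda$ can therefore be moved to an endpoint with a strict decrease in $\mathcal Q$. At points with no such coordinate, $\mathcal Q=\frac cn\mathcal E_c$. Everywhere else, $\mathcal Q\le\frac cn\mathcal E_c$. □

For the logistic model and an independent real random variable $\xi$, define
$$\mathcal K_\xi(\alpha,\omega,\theta)=\mathbb E\big[-\ln\mathbb P(\alpha V+\omega(G-\theta)>\xi\mid V)\big].$$
This covers both expectations in Lemma A.3:

- For $f_1$, the expectation is $\mathcal J_c(\alpha,\omega)=\mathcal K_{\xi_c}(\alpha,\omega,0)$, where $\xi_c$ has distribution function $(1+e^{-u})^{-1/c}$. For $c<1$, this variable strictly dominates the standard logistic law, so $\mathbb E\xi_c>0$.
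- For $f_2$, a Gaussian shift gives $\mathcal K_\xi(\alpha,\omega,\theta')-\theta'^2/2$, where $-\xi/c$ is standard exponential and $\theta'=\theta\omega/B$.

**Lemma A.7.** *Suppose that $\xi$ has a finite moment generating function near zero. There is a constant $C$ such that, whenever $\theta\in[0,1]$ and $|\alpha|+\omega\ge C$, either $\mathcal K_\xi\ge2$, or $\omega\ge(|\alpha|+\omega)/C$ and*
$$\mathcal K_\xi(\alpha,\omega,\theta)\ge\mathcal R+m\Big(\theta+\frac{\mathbb E\xi}\omega\Big)-\frac C{\omega^2}\quad\text{for some }m\in[1/C,C].$$
*Moreover, $\mathcal K_\xi(b^*\omega,\omega,0)\le\mathcal R+C/\omega$ for $\omega\ge1$.*

*Proof.* Suppose first that $|\alpha|\ge b_0(1+\omega)$. The event $\{\alpha V\le-|\alpha|\}$ has probability bounded away from zero. On it, the inner probability is at most $\mathbb P(G>b_0)+\mathbb P(\xi<-b_0)$. For a large constant $b_0$, this gives $\mathcal K_\xi\ge2$.

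Otherwise, $\omega\ge1$ and $b=\alpha/\omega$ satisfies $|b|\le2b_0$. Put $\chi=(\Phi'/\Phi)(bV)$, so that $0<\chi\le1+|bV|$. Concavity of $\ln\Phi$ gives
$$\mathbb E_\xi\Phi(bV-\theta-\xi/\omega)\le\Phi(bV)\,e^{-\theta\chi}\,\mathbb E_\xi e^{-\chi\xi/\omega}.$$
For some $r_0>0$, we have $\ln\mathbb Ee^{-r\xi}\le-r\mathbb E\xi+Cr^2$ on $[0,r_0]$. Use this when $\chi\le r_0\omega$, and bound the inner probability by one otherwise. Since $V$ has all moments, the latter event costs $O(\omega^{-2})$. This gives the lower bound with $m=\mathbb E\chi$.

For the upper bound, Jensen's inequality gives $\mathcal K_\xi(b^*\omega,\omega,0)\le\mathbb E[-\ln\Phi(b^*V-\xi/\omega)]$. A Taylor expansion with $0<(-\ln\Phi)''<1$ completes the proof. □
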